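# A Cube-Root Threshold for Congestion-Aware Caching in Named Data Networks with I.I.D. Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VIP framework for Named Data Networking offers two caching rules. One follows the queue lengths and keeps replacing objects, while the other seeks a fixed placement. We ask how much delay a cache can save by following the queues when it must fetch everything it stores. We assume i.i.d. requests, memoryless links, and a catalog of $K$ objects, each requested at rate $O(1/K)$. In any fixed network, if the optimal mean backlog $V$ is $o(K^{1/3})$, then some static placement attains backlog $V+o(1+V)$ with no extra bandwidth or storage. The exponent $1/3$ is sharp. We show this for one cache fed by $m$ symmetric links at load $1-\epsilon$, where $\epsilon\to0$ and $\epsilon^2K\to\infty$. There, static caching is asymptotically optimal if and only if $\epsilon^3K\to\infty$. If $\epsilon^3K\to0$, a longest-queue rule confined to $\Theta(K^{2/3})$ cache slots is asymptotically optimal, and it improves on the best static placement by the factor $m$.

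## I. Introduction

In Named Data Networking (NDN), routers store the data they forward and use it to answer later requests. The contents of the caches therefore determine the load on the links. This suggests using caches to relieve congestion as it arises, by storing the objects whose queues are long.

The Virtual Interest Packet (VIP) framework of Yeh et al. [1] builds on this idea. Its first algorithm caches the objects with the largest VIP counts. It is throughput optimal in a virtual plane where any node can obtain any object at once. The authors observe that the resulting cache contents oscillate, and their experiments use a second algorithm designed to settle on a stable placement. This leaves a basic question. *If objects enter a cache only by crossing links, can a cache that keeps reacting to the queues achieve lower delay than the best cache that never changes?*

For i.i.d. requests, memoryless links, and $K$ objects with request rates $O(1/K)$, the answer depends on how the backlog compares with $K^{1/3}$.

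* **Below the cube root, static caching is asymptotically optimal in every fixed network** (Theorem 1). The comparison is with all causal policies, including centralized ones that replace, prefetch, and collapse interests.
* **Above it, a cache can pool the links that feed it** (Theorem 2). On a symmetric star with $m$ links and load $1-\epsilon$, where $K^{-1/2}\ll\epsilon\ll K^{-1/3}$, a simple algorithm lowers the backlog from about $m/\epsilon$ to about $1/\epsilon$. This happens although no request has a choice of route.
* **On this star the threshold is exact**, with no logarithmic gap (Theorem 3).

The intuition for the exponent is as follows. A heavily loaded queue of size $V$ fluctuates on a time scale of $V^2$. In that time a cache can fetch $O(V^2)$ objects, which moves $O(V^2/K)$ of the load. To affect the queue, it must move a load of order $1/V$. This requires $V^3$ to be of order at least $K$.

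Section II gives the model, and Section III treats general networks. Section IV presents the algorithm, and Section V locates the threshold. The proofs are in the appendices.

Several lines of work are related. The VIP algorithms were refined in [2] and adapted to interest suppression in [3]. In [4], replacements incur a penalty, but the virtual plane still obtains objects instantly. For one cache with i.i.d. requests, keeping the most popular objects minimizes the miss rate [5]. The closest result to Theorem 1 that we know is [6], which extends this asymptotically to correlated requests and object-dependent miss costs. Those costs are fixed, so no queue links one miss to the next. The cache network algorithms of [7], [8] are measured against the best static placement, with queueing costs in [8]. Our results address when that benchmark is the true optimum.

RobinHood [9] moves cache space toward slow backends and shows experimentally that tail latency falls. Our algorithm shares this idea, and the max-weight idea of [1]. Collapsed requests are studied in [10] for fixed fetch times. Heavy traffic with slow reconfiguration is studied in [11] for switches, where reconfiguration interrupts service. Pooling by shortest-queue routing goes back to [12], and the value of a small flexible resource is shown in [13]. We have not found a catalog-size threshold of this kind in earlier work.

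Our proofs borrow the drift method [14], the predictor transformation for delayed controls [15], the vanishing discount method [16], and workload bounds from link prices [17].

## II. Network Model

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a strongly connected directed graph with $N\ge2$ nodes and $L$ links. There are $K$ objects of equal size. Object $k$ is stored permanently at $src(k)$, and node $n$ can also cache $L_n$ objects.

Time is divided into slots $t=0,1,\dots$, each containing at most one event. Independently of other slots, a slot contains

* a *request* for object $k$ at node $n$, with probability $\lambda_n^k$;
* a *transmission opportunity* on link $\ell$, with probability $C_\ell>0$;
* no event otherwise.

We assume $\sum_{n,k}\lambda_n^k+\sum_\ell C_\ell\le1/2$. This is the uniformized form of a network with Poisson requests and Poisson transmission opportunities. Put
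$$p\triangleq\max_k\sum_n\lambda_n^k .$$

A node *holds* an object if it is the source, or has a copy in its cache or its transit buffer. A request at a holder is satisfied at once. Any other request is *pending* until its node receives the object. One reception satisfies all requests for that object at that node, which models interest collapsing.

At an opportunity on link $(a,b)$, node $a$ may send any one object it holds, whether or not it has been requested. A node may cache, buffer or discard its copies. Transit buffers are unlimited, but may keep an object only while a request for it is pending somewhere in the network.

Thus a node becomes a holder only by receiving the object. The model also differs from the virtual plane of [1] in having memoryless links and no limit on the cache read rate.

A *policy* chooses the initial cache contents and all later actions. It may be centralized and randomized, and may know the rates and the entire past. Initially no request is pending. Let $V(t)$ be the number of pending requests at the start of slot $t$. The *backlog* of a policy is
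$$\bar V\triangleq\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E V(t).$$
By Little's law, it measures mean delay. A policy is *static* if its cache contents never change. Its forwarding and scheduling may still be dynamic. Let $V^{\rm dyn}$ and $V^{\rm st}$ be the infima of $\bar V$ over all policies and over static policies, respectively.

## III. Static Caching Below the Cube Root

We first bound the loss from freezing the caches of an arbitrary network.

**Theorem 1 (Near-Optimality of Static Caching).** *There are constants $\gamma_0,\kappa>0$, depending only on $\mathcal G$ and $(C_\ell)$, with the following property. If $V^{\rm dyn}<\infty$ and*
$$\gamma\triangleq p\,(1+V^{\rm dyn})^3\le\gamma_0,$$
*then*
$$V^{\rm dyn}\le V^{\rm st}\le V^{\rm dyn}+\kappa\,\gamma^{1/25}\,(1+V^{\rm dyn}).$$
*The upper bound holds even if the static policy must serve each request by transmissions of its own.*

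*Proof.* See Appendix A. ∎

The constants do not depend on the catalog, the sources, the cache sizes or the request rates. If $p=O(1/K)$ and $V^{\rm dyn}=o(K^{1/3})$, then replacement, prefetching and collapsing together save only $o(1+V^{\rm dyn})$. We have not optimized the exponent $1/25$. The power $3$ in $\gamma$ cannot be lowered, as Section V shows.

The theorem is informative only when no object is very popular. If the popular objects are pinned at the nodes that request them, they and their cache space can be removed from the model, and $p$ then refers to the remaining objects.

The result supports the decision in [1] to seek stable cache contents. It shows that a good placement exists, but not that a particular algorithm finds it.

## IV. Floating Partition Caching Algorithm

### A. The Star Network

Fix $m\ge2$. A router is joined to each of $m$ sources by one link in each direction. Each source stores $K/m$ objects, where $2m$ divides $K$. All requests arrive at the router, which has the only cache, of size $K/2$. For $0<\epsilon\le1/m$, set
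$$C_\ell=\frac1{8m},\qquad \lambda^k_{\rm router}=\frac r{8m},\qquad r\triangleq\frac{2m(1-\epsilon)}K .$$
For this network we quote rates per $8m$ slots. Each link then has rate $1$, and each object is requested at rate $r$. An evenly divided cache leaves load $1-\epsilon$ on every incoming link.

The router's Pending Interest Table (PIT) has one entry for each object with a pending request. Let $Q_i$ be the number of entries for objects of source $i$, and let $\Sigma=\sum_iQ_i$.

**Algorithm 1.** Let $F\le K/2$ be a positive multiple of $m$. Pin $(K/2-F)/m$ objects of each source in the cache. The other $F$ slots form the *floating partition*, which is initially filled with any $F$ other objects. At the start of each slot, let $i^*$ be the smallest index maximizing $Q_i$.

**Forwarding:** Each incoming link serves its PIT entries in order of creation.

**Caching:** An object delivered on link $i^*$ replaces a uniformly random object in the floating partition. Objects delivered on other links are not cached.

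The algorithm stores only data that is already passing through the router, so it creates no extra traffic.

### B. Virtual Count Dynamics

Let $F_i$ be the number of floating objects from source $i$. The pair $((Q_i),(F_i))$ is a finite Markov chain. Let $\mathcal Af$ denote $8m$ times the expected one-slot change of $f$, and put
$$\alpha\triangleq rF,\qquad D\triangleq rF^2,\qquad I_i\triangleq\mathbf 1[Q_i=0].$$
A request creates an entry when its object is neither cached nor pending. For link $i$, this happens at rate $1-\epsilon+\alpha/m-rF_i-rQ_i$. Hence
$$\mathcal AQ_i=-\epsilon+\frac\alpha m-rF_i-rQ_i+I_i,\qquad \mathcal AF_i=\mathbf 1[\Sigma>0]\Big(\mathbf 1[i=i^*]-\frac{F_i}F\Big).$$

An admitted object stays for about $F$ time units and earns about $\alpha$ hits. We credit these hits in advance by defining the *virtual count*
$$U_i\triangleq Q_i-\alpha\,(F_i-F/m).$$
Then $\sum_iU_i=\Sigma$ and $|U_i-Q_i|\le D$. Substitution gives
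$$\mathcal AU_i=-\epsilon+\frac\alpha m-\alpha\mathbf 1[i=i^*]+I_i-rQ_i+R_i,\tag{1}$$
where $R_i=\mathbf 1[\Sigma=0]\,(\alpha\mathbf 1[i=i^*]-rF_i)$ and $\sum_i|R_i|\le2\alpha$.

Except when the system is empty, the cache contents have disappeared from (1). The virtual counts evolve as if a server of rate $\alpha$ could move instantly to the longest queue. Such a server balances the counts to within about $1/\alpha$, and the counts differ from the real queues by at most $D$. These errors are of order $K/F$ and $F^2/K$, which suggests taking $F$ of order $K^{2/3}$.

### C. Backlog Bound

**Theorem 2 (Pooling by Caching).** *For each $m\ge2$ there are constants $K_0$ and $\kappa$ with the following property. On the star network with $K\ge K_0$ and $K^{-1/2}\le\epsilon\le K^{-1/3}$, Algorithm 1 with $F=m\lfloor K^{2/3}\rfloor$ satisfies*
$$\bar V\le\frac1\epsilon+\kappa K^{1/3}\log\frac2{\epsilon K^{1/3}} .$$

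*Proof.* See Appendix B. ∎

To leading order, $1/\epsilon$ is the backlog of a single link with the combined rate of all $m$ links. The choice of $F$ does not depend on the load.

## V. Sharpness of the Threshold

We now compare the optimal static and dynamic policies on the star. We assume $\epsilon^2K\to\infty$. In this range, interest collapsing alone does not change the leading term of the backlog.

**Theorem 3 (Cube-Root Threshold).** *Fix $m\ge2$, and consider star networks with $\epsilon\to0$ and $\epsilon^2K\to\infty$. Then $\epsilon V^{\rm st}\to m$, and the following hold.*

*(a) If $\epsilon^3K\to\infty$, then $\epsilon V^{\rm dyn}\to m$.*

*(b) If $\epsilon^3K\to\theta\in(0,\infty)$, then $\limsup\epsilon V^{\rm dyn}<m$.*

*(c) If $\epsilon^3K\to0$, then $\epsilon V^{\rm dyn}\to1$, and Algorithm 1 with $F=m\lfloor K^{2/3}\rfloor$ attains this limit.*

*In particular, $V^{\rm st}/V^{\rm dyn}\to1$ if and only if $\epsilon^3K\to\infty$.*

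*Proof.* See Appendix C. ∎

In this network, every policy that keeps the cache full has hit ratio exactly $1/2$. The factor $m$ in part (c) is therefore invisible to the hit ratio. The algorithm gains by steering misses toward links that would otherwise become idle.

## VI. Conclusion

A cache that must fetch its contents shifts load slowly, and the more so when the catalog is large. Under i.i.d. requests, memoryless links and per-object rates $O(1/K)$, this makes static placement asymptotically optimal in any fixed network while the backlog is $o(K^{1/3})$. On the symmetric star, reacting to the queues starts to pay exactly at that scale, and a vanishing fraction of the cache suffices for the full gain. We have not determined the optimal backlog inside the critical window, or the gain above the threshold in general topologies.

## Appendix A: Proof of Theorem 1

We first imitate a dynamic policy with frozen caches for a finite window. We then show that good performance over this window implies good performance forever. All constants in this appendix depend only on $\mathcal G$ and $(C_\ell)$. Let $C_{\min}=\min_\ell C_\ell$ and $v=1+V^{\rm dyn}$.

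### A. The Job System

Fix a placement $S$, and let $S^k$ consist of $src(k)$ and the nodes caching $k$. In the *job system* of $S$, a request for $k$ at a node $n\notin S^k$ creates a job $(n,\mathcal H)$ with $\mathcal H=S^k$. At an opportunity on $(a,b)$, a policy may select one job with $a\in\mathcal H$ and add $b$ to its set $\mathcal H$. The job leaves when $n$ is added.

The state $X_t$ is the multiset of jobs, and the cost per slot is their number $|X_t|$. We write $0$ for the empty state and $x+y$ for multiset union. There are finitely many job types, so each state has finitely many actions and successors.

Every job policy defines a static policy with $V(t)\le|X_t|$. This policy makes a job's transmissions, and buffers the copies, for as long as the job's request is pending.

Adding jobs cannot lower an optimal cost. Indeed, a policy for $x+y$ can be run from $x$ by treating the jobs in $y$ as fictitious.

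For an integer $T\ge v$ and $0<\delta\le1$, define the *window cost*
$$Z\triangleq\sum_{t<T}|X_t|+\delta T|X_T|,\qquad X_0=0 .$$

**Lemma 1.** *Some placement and job policy satisfy*
$$\mathbb EZ\le(1+\delta)\,T\,(V^{\rm dyn}+\delta+2pT^2).$$

*Proof.* Take a policy $\pi$ with $\bar V<V^{\rm dyn}+\delta\le T$. Under $\pi$, let
$$Z_s=\sum_{t<T}V(s+t)+\delta T\,V(s+T)+(1+\delta)pT^2\big(T+V(s)\big).$$
The upper Cesàro limit of $\mathbb EZ_s$ is strictly below the claimed bound. Hence there are a slot $s$ and a history up to $s$ given which the mean of $Z_s$ is at most that bound. Fix them, and let $S$ be the cache contents at time $s$.

The job policy simulates $\pi$ from this history, feeding it the real events. Call a request for $k$ *fresh* if no request for $k$ was pending at time $s$, and $k$ has been neither requested nor transmitted since. Each slot involves at most one object. So each slot of the window contains a request that is not fresh with probability at most $p(T+V(s))$. The job policy ignores such requests.

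When a fresh request for $k$ arrives, all simulated holders of $k$ lie in $S^k$. If the request creates a job, it is therefore pending in the simulation too. The job policy applies every later simulated transmission of $k$ to this job until the job leaves. This is feasible, because by induction $\mathcal H$ contains all simulated holders, and each object has at most one fresh request. The job leaves when the simulated request is satisfied.

Thus $|X_t|$ is at most $V(s+t)$ plus the number of ignored requests. The mean of that number is at most $pT(T+V(s))$, which proves the lemma. ∎

### B. Spare Capacity of the Placement

Let $\mathcal P$ be the set of simple directed paths. A *routing* splits each rate $\lambda_n^k$ with $n\notin S^k$ among the paths from $S^k$ to $n$. Let $f_P$ be the total rate on path $P$. The *slack* of $S$ is
$$\sigma\triangleq\max_f\min_\ell\Big(C_\ell-\sum_{P\ni\ell}f_P\Big).$$

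**Lemma 2.** *There is a constant $\kappa_1$ such that, if a job policy has $\mathbb E|X_t|\le4v$ for some $t\ge\kappa_1v^2$, then $\sigma\ge1/(\kappa_1v)$.*

*Proof.* By the minimax theorem, there are prices $w_\ell\ge0$ summing to $1$ such that
$$\sigma=\sum_\ell w_\ell C_\ell-\sum_{n,k}\lambda_n^kd_n^k .$$
Here $d_n^k\in[0,1]$ is the least price of a path from $S^k$ to $n$. Give each slot a value $\xi$, equal to $d_n^k$ for a request $(n,k)$, to $-w_\ell$ for an opportunity on $\ell$, and to $0$ otherwise.

These values are i.i.d., lie in $[-1,1]$, and have mean $-\sigma$. Also, $\xi=0$ with probability at least $1/2$, and $\xi\le-1/L$ with probability at least $C_{\min}$. Hence $\operatorname{Var}\xi\ge C_{\min}/(2L^2)$.

Consider the last $\tau\le t$ slots before $t$. A job that arrives and leaves within them uses opportunities of total price at least its $d_n^k$, and no opportunity serves two jobs. Therefore $|X_t|\ge(\sum\xi)^+$, where the sum is over these slots.

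The centered sum $Y=\sum(\xi+\sigma)$ has $\mathbb EY^2=\Omega(\tau)$ and $\mathbb EY^4=O(\tau^2)$. By Hölder's inequality,
$$2\,\mathbb EY^+=\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge2c\sqrt\tau$$
for a constant $c>0$. So $4v\ge c\sqrt\tau-\tau\sigma^+$. Take $\tau=\lceil(8v/c)^2\rceil$ and $\kappa_1=1+64/c^2$. Then $\tau\le\kappa_1v^2$ and $\sigma\ge4v/\tau$. ∎

### C. From a Window to the Long Run

The next lemma bounds the lasting cost of the jobs left at the end of a window. We cannot simply wait for the system to empty, since several heavily loaded links are rarely idle together. Instead we serve leftover jobs by taking opportunities away from an optimal policy, at a rate so low that its input law changes only moderately.

**Lemma 3.** *Suppose $\sigma>0$, and let $M=\lceil N|\mathcal P|/\sigma\rceil$. There is a number $g$ such that some job policy has long-run average cost at most $g$, and every job policy started from $0$ satisfies, for all $T$,*
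$$Tg\le\mathbb E\sum_{t<T}|X_t|+M\,\mathbb E|X_T|^2+O(M^3).$$

*Proof.* For $0<\beta<1$, let $J_\beta$ be the optimal $\beta$-discounted cost. It grows at most linearly in $|x|$, and a deterministic stationary policy attains it. Put
$$g_\beta=(1-\beta)J_\beta(0),\qquad h=J_\beta-J_\beta(0)\ge0,\qquad H=\max_{|x|\le M}h(x)<\infty .$$
The optimality equation is
$$g_\beta+h(x)=|x|+\beta\min\mathbb E_x\,h(X_1).\tag{2}$$
Consequently, for any policy and stopping time $\nu$,
$$h(x)\le\mathbb E_x\Big[\sum_{t<\nu}\beta^t(|X_t|-g_\beta)+\beta^\nu h(X_\nu)\Big],\tag{3}$$
with equality for the optimal policy. The last term is read as $0$ when $\nu=\infty$. We show that $H=O(M^3)$ for all $\beta$ near $1$.

*Step 1: a reference policy.* Route new jobs at random according to a routing that attains $\sigma$. Give each initial job any simple path from its set $\mathcal H$ to its requesting node. Let $q_{P,j}$ count the jobs waiting for the $j$th link of $P$.

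Allocate opportunities at random so that queue $(P,j)$ receives one with probability $f_P+j/M$ per slot. This is feasible because $N|\mathcal P|/M\le\sigma$. Each queue's service rate exceeds the rate allocated to its input by $1/M$. Hence $\Phi=\sum q_{P,j}^2$ has expected one-slot change at most $1-2|X_t|/M$.

Starting from $0$, this gives $\sum_{t<T}\mathbb E|X_t|\le TM/2$ for all $T$. So $g_\beta\le M/2$.

Starting from $x$, we have $\Phi\le|x|^2$ initially, and the drift is at most $-|X_t|/M$ while $|X_t|>M$. The expected cost until $|X_t|\le M$ is thus at most $M|x|^2$. By (3),
$$h(x)\le H+M|x|^2.\tag{4}$$

*Step 2: carrying extra jobs.* Let $|x|\le M$. From $y+x$, ignore the jobs in $x$ and run the optimal policy from $y$ on all other jobs. Call their state $Y_t$, and let $\nu$ be the first time at which $|Y_t|\le M$.

For $t<\nu$ we have $|Y_t|+M\le4(|Y_t|-g_\beta)$. Equality in (3) gives $\mathbb E\sum_{t<\nu}\beta^t(|Y_t|-g_\beta)\le h(y)$. At time $\nu$, at most $2M$ jobs remain. So (3) and (4) give
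$$h(y+x)\le4h(y)+H+4M^3.\tag{5}$$

*Step 3: removing extra jobs.* Let $\tau=\lceil4N/C_{\min}\rceil M^2$, and assume $\beta^\tau\ge1/2$. Start from $x$ with $|x|\le M$, and call these jobs *old*.

Divert each opportunity independently with probability $1/M$. Use the diverted opportunities to serve the old jobs one at a time along simple paths, and waste those that are not needed. Handle the new jobs with a copy of the optimal policy started from $0$. This copy is shown an empty slot whenever an opportunity is diverted. Let $Y_t$ be its state.

Write $\mathbb P'$ for the law of this experiment, and $\mathbb P$ for the law without diversion. Let $\Lambda_t$ be the likelihood ratio of the first $t$ shown events under $\mathbb P'$ relative to $\mathbb P$. Empty slots have probability at least $1/2$, so each one-slot ratio is within $1/M$ of $1$. Thus
$$\mathbb E'\Lambda_\tau=\mathbb E\Lambda_\tau^2\le(1+M^{-2})^\tau\le A/4,\qquad A\triangleq4e^{\lceil4N/C_{\min}\rceil}.$$
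Let $\rho$ be the smaller of $\tau$ and the first time at which $\Lambda_t>A$. Then $\Lambda_\rho\le2A$. Since $\Lambda_t$ is a $\mathbb P'$-submartingale, Doob's inequality gives $\mathbb P'(\rho<\tau)\le1/4$.

The old jobs need at most $NM$ transmissions. Each slot supplies the next one with probability at least $C_{\min}/M$. By Markov's inequality, an old job remains at time $\tau$ with probability at most $1/4$. Hence an old job remains at time $\rho$ with probability at most $1/2$.

Let $\Xi=\sum_{t<\rho}|Y_t|+h(Y_\rho)$. This is a nonnegative function of the first $\rho$ shown events. Equality in (3) at the state $0$ gives
$$\mathbb E\,\Xi\le\beta^{-\tau}\tau g_\beta\le\tau M .$$
Therefore $\mathbb E'\Xi=\mathbb E[\Lambda_\rho\Xi]\le2A\tau M$.

Now apply (3) to the whole experiment at time $\rho$, using (5) on the event that an old job remains. This gives
$$h(x)\le\tau M+4\,\mathbb E'\Xi+\tfrac12(H+4M^3).$$
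Maximizing over $|x|\le M$ yields
$$H\le2(1+8A)\tau M+4M^3=O(M^3).$$

*Step 4: vanishing discount.* By these bounds, there is a sequence $\beta\uparrow1$ along which $g_\beta\to g$ and $h$ converges pointwise. The limit satisfies (2) with $\beta=1$, and $0\le h(x)\le M|x|^2+O(M^3)$.

Since $h\ge0$, a policy attaining the minimum in this equation has average cost at most $g$. For an arbitrary policy started from $0$, iterating the equation gives $Tg\le\mathbb E[\sum_{t<T}|X_t|+h(X_T)]$. ∎

Lemma 3 involves a second moment, while Lemma 1 controls only a mean. We close this gap by passing to an optimal policy for the window.

**Lemma 4.** *Suppose $T\ge v^2$ and $\min\mathbb EZ\le2Tv$. Then a minimizing Markov policy satisfies*
$$\mathbb E|X_T|^2=O\big(v^{1/2}T^{3/4}\delta^{-2}\big).$$

*Proof.* Let $J_t(x)$ be the optimal remaining window cost from state $x$ at time $t$. Adding a job raises $J_t$ by an amount in $[0,2T]$, since the job can be ignored. One slot adds, removes or alters at most one job. So every successor $x'$ of $x$ satisfies $|J_{t+1}(x')-J_{t+1}(x)|\le2T$.

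Under the minimizing policy, the Doob martingale of $Z$ is $\sum_{u<t}|X_u|+J_t(X_t)$. Given the past, each of its increments lies in an interval of length $4T$. The Azuma–Hoeffding inequality gives
$$\mathbb P(Z\ge\mathbb EZ+u)\le e^{-u^2/(8T^3)} .$$
As $\mathbb EZ\le2T^{3/2}$, it follows that $\mathbb EZ^3=O(T^{9/2})$.

Since $|X_T|\le Z/(\delta T)$, we obtain $\mathbb E|X_T|\le2v/\delta$ and $\mathbb E|X_T|^3=O(T^{3/2}\delta^{-3})$. The Cauchy–Schwarz inequality $\mathbb E|X_T|^2\le(\mathbb E|X_T|\,\mathbb E|X_T|^3)^{1/2}$ finishes the proof. ∎

### D. Completing the Proof

The case $p=0$ is trivial. Otherwise let $\delta=\gamma^{1/25}$. Choose $\gamma_0$ so small that $\delta\le1/19$ and $\delta^{-12}\ge2\kappa_1$. Let $T$ be an even integer between $v^2\delta^{-12}$ and $2v^2\delta^{-12}$. Then $pT^2\le4\delta v$.

Take the placement from Lemma 1, and a Markov job policy minimizing $\mathbb EZ$. Then
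$$\mathbb EZ\le T(V^{\rm dyn}+19\delta v)\le2Tv .$$
Hence $\mathbb E|X_t|\le4v$ for some $t\in[T/2,T)$. By Lemma 2, $\sigma>0$ and $M=O(v)$. Lemmas 3 and 4 now give
$$V^{\rm st}\le g\le V^{\rm dyn}+19\delta v+O\big(v\,(v^2/T)^{1/4}\delta^{-2}\big)+O(v^3/T)=V^{\rm dyn}+O(\delta v).$$
This bound is attained by a job policy, which serves each request separately. ∎

## Appendix B: Proof of Theorem 2

In Appendices B and C, constants may depend on $m$. The time-averaged law of the finite chain $((Q_i),(F_i))$ converges to a stationary law. Expectations refer to that law, so $\mathbb E\mathcal Af=0$ for every function $f$ of the chain. Let $I=\sum_iI_i$.

### A. Relations Valid for Every $F$

There are $V-\Sigma$ pending requests that joined an existing PIT entry. Let $\Gamma$ be the sum, over these requests, of the position of their entry in its queue. Each entry attracts requests at rate $r$, and each position falls by one at rate $1$. So $\Gamma$ has drift
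$$r\sum_iQ_i(Q_i+1)/2-(V-\Sigma).$$
Since $\Gamma$ starts at $0$ and stays nonnegative,
$$\bar V\le\mathbb E\Sigma+r\,\mathbb E\sum_iQ_i^2.\tag{6}$$

Next, $\mathcal A\Sigma=-m\epsilon-r\Sigma+I$, and hence
$$\mathbb EI=m\epsilon+r\,\mathbb E\Sigma.\tag{7}$$

In steady state, entries are created and removed at the same mean rate, which is at most $m$. The equation $\mathbb E\mathcal A\Sigma^2=0$ therefore gives
$$m\epsilon\,\mathbb E\Sigma+r\,\mathbb E\Sigma^2\le m+\mathbb E[\Sigma I].\tag{8}$$

### B. Idleness Occurs Only at Small Backlog

Let $F=m\lfloor K^{2/3}\rfloor$, so that $\alpha=\Theta(K^{-1/3})$ and $D=\Theta(K^{1/3})$. Let $B=\kappa_2K^{1/3}$, where the constant $\kappa_2$ is large enough that $d\triangleq D/B\le1/(4m)$. Define
$$y=\frac\Sigma{mB},\qquad z_i=\frac{U_i}B-y,\qquad\Psi=\sum_ie^{-z_i},\qquad\psi_i=\frac\Psi m-e^{-z_i}.$$
Then $\sum_iz_i=\sum_i\psi_i=0$. As a function of $(U_i)$, $\Psi$ has partial derivatives $\psi_i/B$.

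Each transition changes each $z_i$ by at most $3/B$, and the total transition rate is at most $2m$. Taylor's theorem and (1) give
$$B\,\mathcal A\Psi\le-\alpha\psi_{i^*}+\sum_iI_i\psi_i-r\sum_iQ_i\psi_i+\sum_iR_i\psi_i+\frac{\kappa_3\Psi}B,$$
where $\kappa_3$ depends only on $m$, provided $B\ge3$. We bound the first four terms in turn.

1. Since $Q_{i^*}\ge\Sigma/m$, we have $z_{i^*}\ge-d$. So $-\alpha\psi_{i^*}\le-\alpha\Psi/m+2\alpha$.

2. Every $z_j$ is at least $-y-d$, so $\Psi\le(m-1)e^{y+d}+e^d$. If $I_i=1$, then $z_i\le d-y$, and hence
$$\psi_i\le e^{y+d}\Big(1-\frac1m-e^{-2d}\Big)+1\le1-\frac{e^y}{2m}.$$

3. Using $ze^{-z}\le z$ and $\sum_iz_i=0$,
$$-r\sum_iQ_i\psi_i=r\sum_i\Big(Q_i-\frac\Sigma m\Big)e^{-z_i}\le r\sum_i(Bz_i+D)e^{-z_i}\le rD\Psi=\alpha^2\Psi .$$

4. The $R_i$ vanish unless $\Sigma=0$. In that case $|z_i|\le d$ and $|\psi_i|\le1$. So $\sum_iR_i\psi_i\le2\alpha$.

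Choose $\kappa_2$, and then $K_0$, so large that $\alpha^2+\kappa_3/B\le\alpha/m$. The terms containing $\Psi$ then have a nonpositive sum, and
$$B\,\mathcal A\Psi\le4\alpha+I-\frac{Ie^y}{2m}.$$
Taking expectations gives $\mathbb E[Ie^y]\le2m(4\alpha+\mathbb EI)$.

Apply Jensen's inequality under the law with density $I/\mathbb EI$. Since $\mathbb EI\ge m\epsilon$, we obtain
$$\mathbb E[\Sigma I]=mB\,\mathbb E[Iy]\le mB\zeta\,\mathbb EI,\qquad\zeta\triangleq\log\Big(2m+\frac{8\alpha}\epsilon\Big).\tag{9}$$

### C. Completing the Proof

Since $m\epsilon\le1$, relations (6)–(9) give
$$\bar V\le\mathbb E\Sigma+r\,\mathbb E\Sigma^2\le\frac1\epsilon+B\zeta\Big(m+\frac{r\,\mathbb E\Sigma}\epsilon\Big).\tag{10}$$
For $\epsilon\le K^{-1/3}$ we have $\zeta=O(\log(2/(\epsilon K^{1/3})))$, and hence $B\zeta=O(1/\epsilon)$. For $\epsilon\ge K^{-1/2}$ we have $B\zeta r/\epsilon=O(K^{-1/6}\log K)$, which is at most $1/2$ for large $K$.

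So (10) first gives $\mathbb E\Sigma=O(1/\epsilon)$. It follows that $r\,\mathbb E\Sigma/\epsilon=O(1/(\epsilon^2K))=O(1)$. Substituting this back into (10) gives $\bar V\le1/\epsilon+O(B\zeta)$. ∎

## Appendix C: Proof of Theorem 3

### A. Birth–Death Bounds

Consider the chain on $\{0,1,\dots\}$ with birth rate $j(1-\eta-rx)^+$ in state $x$ and death rate $j$. Its stationary weights are $\prod_{u<x}(1-\eta-ru)^+$, whatever the value of $j>0$. Its stationary mean $\phi(\eta)$ is nonincreasing in $\eta$.

Suppose $\eta/\epsilon\to c\in(0,\infty)$. Then $r/\eta^2\to0$. The weight at $x$ is at most $e^{-\eta x}$, and the weight at $\lfloor w/\eta\rfloor$ tends to $e^{-w}$ for each $w\ge0$. Dominated convergence gives
$$\epsilon\,\phi(\eta)\to1/c.\tag{11}$$
By monotonicity, $\epsilon\phi(\eta)\to\infty$ whenever $\limsup\eta/\epsilon\le0$.

In the star, the router never keeps an object in its transit buffer, because receiving an object satisfies all requests for it. Under any policy, at least $K/2-\Sigma$ objects are therefore neither held by the router nor pending. So $\Sigma$ rises by one at rate at least $m(1-\epsilon-r\Sigma)^+$, and falls by one at rate at most $m$. The standard monotone coupling with the birth–death chain gives $V^{\rm dyn}\ge\phi(\epsilon)$. Hence
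$$\liminf\epsilon V^{\rm dyn}\ge1.\tag{12}$$

For a static policy, let $1-\eta_i$ be the total request rate of the uncached objects of source $i$. Then $\sum_i\eta_i\le m\epsilon$. The same coupling, applied to each link, gives $\bar V\ge\sum_i\phi(\eta_i)$.

Take any sequence of placements, and pass to a subsequence along which each $\eta_i/\epsilon$ has a limit $c_i\in[-\infty,\infty]$. If some $c_i\le0$, then $\epsilon\bar V\to\infty$. Otherwise all $c_i$ are finite, with $\sum_ic_i\le m$. Then (11) gives $\liminf\epsilon\bar V\ge\sum_i1/c_i\ge m$.

Conversely, divide the cache evenly and serve each request separately. This gives $m$ uniformized M/M/1 queues, with total mean $m(1-\epsilon)/\epsilon$. Therefore $\epsilon V^{\rm st}\to m$.

### B. Parts (a) and (c)

The graph and the link rates are fixed, $p\le1/(4K)$, and $V^{\rm dyn}\le m/\epsilon$. If $\epsilon^3K\to\infty$, then $\gamma\to0$, and Theorem 1 gives $V^{\rm st}-V^{\rm dyn}=o(1/\epsilon)$. This proves (a).

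If $\epsilon^3K\to0$, then Theorem 2 applies for large $K$ and gives $\epsilon\bar V\le1+o(1)$. Together with (12), this proves (c).

### C. Part (b)

Fix $0<\delta\le1$, and run Algorithm 1 with $F=m\lfloor\delta\epsilon K/(2m^2)\rfloor$. Then
$$\alpha\le\epsilon,\qquad\frac\alpha\epsilon\to\delta,\qquad\epsilon D\to\frac{\delta^2\theta}{2m},\qquad r=O(\epsilon^3).$$
We show that the gain is linear in $\delta$, while the loss is quadratic.

Let $G=Q_{i^*}-\Sigma/m\ge0$. From (1) and $|U_i-Q_i|\le D$,
$$\sum_iU_i\,\mathcal AU_i\le-\epsilon\Sigma-\alpha G-r\sum_iQ_i^2+D(3\alpha+I+r\Sigma).$$
Each jump of $(U_i)$ has squared length at most $1+4\alpha$, and the jump rate is at most $2m$. So the equation $\mathbb E\mathcal A\sum_iU_i^2=0$, with (7) and $rD=\alpha^2$, gives
$$\epsilon\,\mathbb E\Sigma+r\,\mathbb E\sum_iQ_i^2+\alpha\,\mathbb EG\le m(1+4\alpha)+(m+3)\epsilon D+2\alpha^2\,\mathbb E\Sigma .$$
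In particular $\mathbb E\Sigma=O(1/\epsilon)$, and so $r\,\mathbb E\Sigma=o(\epsilon)$. By (6),
$$\epsilon\bar V\le m+(m+3)\epsilon D-\alpha\,\mathbb EG+o(1).\tag{13}$$

It remains to bound $\mathbb EG$ from below. Let $W=U_1-U_2$. By (1) and (7), for large $K$,
$$\mathbb E|\mathcal AW|\le3\alpha+\mathbb EI+r\,\mathbb E\Sigma\le(m+4)\epsilon .$$

Put $s=1/(96(m+4)\epsilon)$, which exceeds $1$ for large $K$, and let $\varphi(w)=\sqrt{w^2+s^2}$. This function is convex, has $|\varphi'|\le1$, and has $\varphi''\ge1/(12s)$ on $[-2s,2s]$.

By convexity, every transition contributes a nonnegative amount to $\mathcal A\varphi(W)-\varphi'(W)\mathcal AW$. A new entry on link $1$ raises $W$ by one, and contributes at least $1/(24s)$ when $|W|\le s$. Such entries arrive at rate at least $1-\epsilon-\alpha-rQ_1$. Hence $\mathbb E\mathcal A\varphi(W)=0$ implies
$$\mathbb P(|W|\le s)\le24s(m+4)\epsilon+o(1)=\tfrac14+o(1).$$

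Thus $\mathbb E|W|\ge s/2$ for large $K$. Since $mG\ge|Q_1-Q_2|\ge|W|-2D$, we get $\alpha\,\mathbb EG\ge\alpha s/(2m)-\epsilon D$. Substituting into (13),
$$\limsup\epsilon\bar V\le m-\frac\delta{192\,m(m+4)}+\frac{(m+4)\,\theta\,\delta^2}{2m}.$$
The right side is below $m$ for small $\delta$, which proves (b).

Finally, if $\epsilon^3K$ does not tend to infinity, then (b) or (c) applies along a subsequence. Along it, $V^{\rm st}/V^{\rm dyn}$ is eventually bounded away from $1$. With (a), this proves the last assertion. ∎
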